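# The Value of a Third Credit Line for Estimating Linear Effects on Spending Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal studies of consumer credit represent each consumer by a spending distribution, which is seen only through $M$ orders. For arbitrary bounded distributions, root-$N$ estimation from $N$ consumers requires nearly $N^2$ orders per consumer. We ask how much of this requirement remains when the treatment has $r$ levels and moves all quantile functions linearly by a common effect, with arbitrary baselines. For bounded, conditionally independent orders and known propensity scores, we find the minimax rate for the $p$-Wasserstein distance between counterfactual barycenters, up to powers of $\log N$. It is $N^{-1/2}+(MN)^{-1/(2p)}$ if $p$ is an even integer and $r\ge p+1$, and $N^{-1/2}+M^{-1/(2p)}$ in every other case. For $p=2$, a third level thus lowers the requirement from about $N^2$ orders to about $N$. With three levels, order $N$ orders also give an honest confidence ball for the whole effect map, with radius of order $N^{-1/2}$ at Lipschitz effects. In contrast, additional levels improve the worst-case rates for estimating the map, and for testing that it is nonnegative, by at most logarithmic factors.

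## 1 Introduction

A platform that offers deferred payment chooses a credit line for each consumer and wants to know how this choice changes the amounts spent. Li et al. (2024) regard these amounts as a **spending distribution**. They estimate the **causal effect map**, the difference between the quantile functions of two counterfactual Wasserstein barycenters. Their framework allows several treatment levels, and their application uses three.

Spending distributions are not observed. The root-$N$ theorem of Li et al. assumes that each one is estimated with 2-Wasserstein error $\alpha_N=o(N^{-1/2})$. The empirical distribution of $M$ bounded orders has worst-case error of order $M^{-1/4}$, so this asks for $M\gg N^2$. Their data contain 4,043 consumers with about 210 orders on average. For one arbitrary population, Bourarach et al. (2026) show that only a logarithmic factor can be saved. *Can additional treatment levels take the place of orders?*

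An example suggests that they can. Split a consumer's orders into two halves and compute the squared Wasserstein distance between the halves. If quantiles respond linearly to the credit line $d$, the mean of this statistic is quadratic in $d$. Under a common effect, its leading coefficient is exactly the part of the squared effect size that averaging empirical quantiles loses. Three levels determine this coefficient, while two do not.

We show exactly how far this idea extends, up to logarithms. We work with bounded, conditionally independent orders and the common linear effect of Definition 1. Our contributions are as follows.

- With known propensities, we determine the minimax rate for the $p$-Wasserstein size of the effect, for every real $p\ge1$ and every fixed number $r$ of levels. The rate improves polynomially in $N$ exactly when $p$ is even and $r>p$.
- For $p=2$ and $r\ge3$, we construct double machine learning (DML) estimators, tests and confidence balls. Under product conditions on the nuisance errors, they reach root-$N$ precision when $M\gtrsim N$, that is, when $\alpha_N=O(N^{-1/4})$. The ball reaches this precision at Lipschitz effects and is valid without smoothness.
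- We construct populations showing that two levels cannot do this, and that no number of levels gives such a gain for the shape or sign of the map.

## 2 Related Work

Lin et al. (2023) introduced causal inference on distribution functions for a binary treatment. Bigot et al. (2018) bounded the error caused by finite samples within units. Peng et al. (2026) showed that bounded sample sizes do not identify a barycenter. The closest rate result is that of Bourarach et al. (2026): for arbitrary distributions on $[0,1]$, the minimax 2-Wasserstein error for one barycenter has order
$$N^{-1/2}+M^{-1/2}+(M\log 2N)^{-1/4}.$$
Their lower bound concerns a single population, with no restriction linking treatment arms. Such a restriction allows us to go polynomially below this rate for the effect size. It also calls for different lower bounds.

Our model is a function-on-scalar regression of the kind discussed by Li et al., with noise independent of treatment given covariates. Chetverikov et al. (2016) study a related grouped quantile regression with growing groups. Hausman et al. (2021) consider one observation per unit and scalar noise.

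With one order per consumer, the model is a random coefficient regression (Beran and Hall, 1992). It is known that $k+1$ regressor values identify the coefficient moments through order $k$, and that two values need not identify the slope variance; see Hermann and Holzmann (2023, Propositions 1 and 2). Our estimator for $M=1$ is this classical one. The new parts are the dependence on $M$ and the lower bounds. In those bounds the effect must be one fixed function, and each consumer's distribution may be observed very accurately.

We borrow several other ideas. The link between Wasserstein distances and variances of order statistics appears in Bobkov and Ledoux (2019). Robins and van der Vaart (2006) build confidence balls by estimating the loss. Even powers also play a special role in norm estimation in white noise (Lepski et al., 1999). Our lower bounds use periodic signals with equal autocorrelations, as in Grünbaum and Moore (1995), and compare Gaussian mixtures through moments, as in Bandeira et al. (2020). One of our patterns adapts the classical construction of distinct measures with finitely many equal projections (Rényi, 1952).

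## 3 Causal Inference Framework

The treatment $D$ takes values in $\mathfrak D=\{d^1,\dots,d^r\}$, scaled so that $0=d^1<\dots<d^r=1$, with $r\ge2$. The covariates are $\mathbf X$. Each potential outcome $\mathcal Y(d)$ is a distribution on $[0,1]$ with quantile function $\mathcal Y(d)^{-1}$. We observe $N$ independent copies of $(\mathbf X,D,Y_1,\dots,Y_M)$.

### 3.1 Causal Assumptions

We assume the following.

1. *Consistency and sampling.* Given $\mathbf X$, $D$ and the potential outcomes, the orders $Y_1,\dots,Y_M$ are independent draws from $\mathcal Y(D)$.
2. *Ignorability.* The potential outcomes are jointly independent of $D$ given $\mathbf X$.
3. *Overlap.* $\pi_d(\mathbf X)=\mathbb P(D=d\mid\mathbf X)\ge\varepsilon$ for all $d\in\mathfrak D$, where $\varepsilon\in(0,1/r]$ is fixed.

**Definition 1.** The *random-slope model* $\mathcal P^+$ consists of the populations that satisfy these assumptions and
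$$\mathcal Y(d)^{-1}=B+dG,\qquad d\in\mathfrak D,$$
for random functions $B$ and $G$. The *common-effect model* $\mathcal P\subset\mathcal P^+$ requires $G$ to be nonrandom.

The baseline $B$ may depend on $\mathbf X$ in any way and may vary among consumers with equal covariates. No smoothness is assumed. Positive constants $c,C,A$ depend only on $p$, $\mathfrak D$ and $\varepsilon$.

### 3.2 Causal Quantities on Distributions

Let $\mu_d$ be the barycenter under treatment $d$, so that $\mu_d^{-1}=\mathbb E\,\mathcal Y(d)^{-1}$. Write $\mathbb D_p$ for the $p$-Wasserstein distance.

**Definition 2.** The *causal effect map* and its *size* are
$$\Delta=\mu_1^{-1}-\mu_0^{-1}=\mathbb EG,\qquad \theta_p=\|\Delta\|_p=\mathbb D_p(\mu_1,\mu_0).$$

Fix a block length $\ell$, and let $U_1<\dots<U_\ell$ be uniform order statistics. Put
$$\gamma_j=\mathbb E\Delta(U_j),\qquad \beta_j(t)=\binom{\ell-1}{j-1}t^{j-1}(1-t)^{\ell-j},\qquad |z|_p=\Big(\frac1\ell\sum_{j=1}^\ell|z_j|^p\Big)^{1/p}.$$
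The vector $\gamma$ is the effect of treatment on a sorted block of $\ell$ orders. For two independent sorted blocks $Y^0(d),Y^1(d)$ from $\mathcal Y(d)$, let
$$V(d)=\tfrac12|Y^0(d)-Y^1(d)|_2^2 .$$

**Proposition 1.** *In $\mathcal P^+$, $\mathbb EV(d)$ is a polynomial in $d$ of degree at most two. Its coefficient $v$ of $d^2$, defined by (A.2), satisfies*
$$\Big\|\Delta-\sum_j z_j\beta_j\Big\|_2^2\le v+|z-\gamma|_2^2\qquad\text{for all }z\in\mathbb R^\ell .$$
*In $\mathcal P$, we have $\theta_2^2=|\gamma|_2^2+v$. If $G$ is almost surely $\Lambda$-Lipschitz, then $v\le\Lambda^2/(6(\ell+1))$.*

### 3.3 Estimators

For $k<r$, let $\lambda_k$ be the divided-difference weights on $d^1,\dots,d^{k+1}$, extended by zero to the other levels. For any polynomial $f$ of degree at most $k$, the sum $\sum_d\lambda_k(d)f(d)$ is its coefficient of $d^k$.

Suppose that $r\ge3$ and $M\ge2$, and take $\ell=\lfloor M/2\rfloor$. Two disjoint blocks of each consumer's orders give observed versions $Y^0,Y^1,V$ of the quantities above. Define
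$$m_d(\mathbf X)=\mathbb E[Y^0\mid D=d,\mathbf X],\qquad v_d(\mathbf X)=\mathbb E[V\mid D=d,\mathbf X].$$
Appendix A shows that $v_d\le\ell^{-1/2}$.

Let $\hat\pi_d\in[\varepsilon,1]$, $\hat m_d\in[0,1]^\ell$ and $\hat v_d\in[0,\ell^{-1/2}]$ be fitted on independent data. We condition on these fits and assume that, for every $d$,
$$\mathbb E(\hat\pi_d-\pi_d)^2\le\rho_\pi^2,\qquad \mathbb E|\hat m_d-m_d|_2^2\le\rho_m^2,\qquad \ell\,\mathbb E(\hat v_d-v_d)^2\le\rho_v^2. \tag{1}$$
For a statistic $Z$ with fitted regression $\hat z_d$, the DML average (Chernozhukov et al., 2018) is
$$\mathsf A_d[Z]=\frac1N\sum_{s=1}^N\Big[\hat z_d(\mathbf X_s)+\frac{\mathbf 1\{D_s=d\}}{\hat\pi_d(\mathbf X_s)}\big(Z_s-\hat z_d(\mathbf X_s)\big)\Big].$$

**Algorithm 1.**

1. Compute $Y^0$ and $V$ for each consumer.
2. Set $\hat\gamma=\mathsf A_1[Y^0]-\mathsf A_0[Y^0]$ and $\hat v=\max\{0,\sum_d\lambda_2(d)\mathsf A_d[V]\}$.
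3. Return $\hat\theta=(|\hat\gamma|_2^2+\hat v)^{1/2}$, the curve $\hat\Delta=\sum_j\hat\gamma_j\beta_j$, and $\hat v$.

The estimators for general $p$ are given in Appendix A.3.

### 3.4 Theory

**Theorem 1.** *Fix $p\in[1,\infty)$ and suppose that the propensities are known. For all $N\ge3$ and $M\ge1$, the minimax expected absolute error over $\mathcal P$ lies between $c(\log N)^{-A}$ and $C$ times the following rate.*

| | Distance $\theta_p$ | Transport cost $\theta_p^p$ |
|---|---|---|
| $p$ an even integer and $r\ge p+1$ | $N^{-1/2}+(MN)^{-1/(2p)}$ | $N^{-1/2}$ |
| all other cases | $N^{-1/2}+M^{-1/(2p)}$ | $N^{-1/2}+M^{-1/2}$ |

In the first row, one order per consumer gives root-$N$ estimation of the cost. In the second, nearly $N$ orders are necessary, and for fixed $M$ no estimator converges faster than a power of $1/\log N$.

**Theorem 2.** *Let $r\ge3$ and $M\ge2$, assume (1), and put*
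$$\delta=N^{-1/2}+\rho_\pi\rho_m+M^{-1/4}\big(N^{-1/2}+\rho_\pi\rho_v\big)^{1/2}.$$
*For a suitable $C$ and every $\alpha\in(0,1)$, the following hold.*

1. *In $\mathcal P$, $\mathbb E|\hat\theta-\theta_2|\le C\delta$. Rejecting $\Delta=0$ when $\hat\theta>C\delta/\alpha$ has level $\alpha$, and has power at least $1-\alpha$ whenever $\theta_2>2C\delta/\alpha$.*
2. *In $\mathcal P^+$, the $L^2$ ball with center $\hat\Delta$ and radius $\hat v^{1/2}+C\delta/\alpha$ contains $\Delta$ with probability at least $1-\alpha$. If $G$ is almost surely $\Lambda$-Lipschitz, its expected radius is at most $\Lambda/\sqrt{3M}+2C\delta/\alpha$.*

The test and the ball use the bounds in (1), but not $\Lambda$. If both nuisance products are $O(N^{-1/2})$, then $\delta\asymp N^{-1/2}+(MN)^{-1/4}$.

The next theorem gives the limits of these procedures. Write $\Delta_-=\max(-\Delta,0)$.

**Theorem 3.** *Fix $p\in[1,\infty)$, and let $N\ge3$ and $M\ge1$. In each case below there are $P,P'\in\mathcal P$, with no covariates and uniformly randomized treatment, whose $N$-consumer laws are within total variation distance $1/10$. Their effect maps $\Delta,\Delta'$ satisfy the stated conditions.*

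1. *For $r=2$: $\Delta=0$ and $\|\Delta'\|_2\ge c(\log N)^{-A}(N^{-1/2}+M^{-1/4})$.*
2. *For every $r$: $\Delta=0$ and $\|\Delta'\|_2\ge c(\log N)^{-A}(N^{-1/2}+(MN)^{-1/4})$.*
3. *For every $r$: $\Delta\ge0$ and $\|\Delta'_-\|_p\ge c(\log N)^{-A}(N^{-1/2}+M^{-1/(2p)})$. Here $c$ and $A$ depend only on $p$.*

Any test between such a pair has error probabilities summing to at least $0.9$. A confidence set with 95% coverage over $\mathcal P$ contains both maps with $P$-probability at least $0.8$. Hence root-$N$ tests and confidence balls require, up to logarithms, $N^2$ orders with two levels and $N$ orders with three or more. For balls, this is true even when the effect is zero.

Part 3 also bounds the error in estimating the map, because $\|\Delta-\Delta'\|_p\ge\|\Delta'_-\|_p$. With known propensities, the inverse propensity weighting (IPW) estimator of Li et al. attains $N^{-1/2}+M^{-1/(2p)}$ (Appendix A.3). It is therefore optimal for the whole map up to logarithms, however many levels are available.

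## 4 Synthetic Construction

The lower bounds place an oscillating effect in a window of quantile levels of width about $M^{-1/2}$. The baseline is shifted randomly by a similar amount. Since $M$ orders cannot reveal this shift, the oscillation is visible essentially only through its autocorrelations.

**Patterns.** A *pattern* is a pair $(b,g)$ of $q$-periodic sequences on $\mathbb Z$ with $|b|+|g|\le1$. Write $\langle\cdot\rangle$ for the average over one period. Two $q$-periodic sequences $z,z'$ are *$h$-equivalent* if, for all $k\le h$ and all integers $i_1,\dots,i_k$,
$$\Big\langle\prod_{l=1}^k z(i_l+\cdot)\Big\rangle=\Big\langle\prod_{l=1}^k z'(i_l+\cdot)\Big\rangle .$$

**Data Generation Process.** Take integers $q,L\ge2$, an even integer $n\ge70qL^2$, and $\eta\in(0,1]$. Set
$$w=\frac1{10n\sqrt M},\qquad t_*=\sqrt{2(L+\log n)},\qquad \sigma=\frac1{20nt_*},\qquad a=\frac{\eta}{\sqrt{2n+1}}.$$
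For integers $|x|\le3n/2$, define cells and a window function by
$$I_x=\Big(\tfrac12+(x-\tfrac12)w,\ \tfrac12+(x+\tfrac12)w\Big],$$
$$\tilde\omega(x)=\Big(1-\frac{x^2}{4n^2}\Big)^{16L},\qquad \omega(x)=\tilde\omega(x)\mathbf 1\{|x|\le n/2\}.$$

Each consumer draws a shift $J$, the sum of $33L^2+1$ independent uniform variables on $\{0,\dots,q-1\}$. Thus $0\le J\le n/2$. The consumer also draws independent standard normal variables $\xi_{-n},\dots,\xi_n$, each conditioned on $|\xi_i|\le t_*$. The treatment is uniform, and these three draws are independent.

For $|i|\le n$ and $t\in I_{J+i}$, put
$$\mathcal Y(d)^{-1}(t)=\frac12+\frac i{4n}+\sigma\big\{\xi_i+a\,\omega(J+i)\,(b+dg)(J+i)\big\}. \tag{2}$$
The function equals $0$ to the left of these cells and $1$ to their right.

The last term of (2) has absolute value at most $1/(10n)$, so this is a quantile function with values in $[0,1]$. The range $[J-n,J+n]$ always contains the support of $\omega$. The population therefore belongs to $\mathcal P$, with the nonrandom effect
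$$\Delta=\sigma a\sum_x\omega(x)g(x)\mathbf 1_{I_x}. \tag{3}$$

**Proposition 2.** *Let $p\ge1$, and let $\Phi(y)$ be $|y|^p$ or $\max(-y,0)^p$. Let $1\le h\le L$ and $\tau\in(0,1]$. Suppose that two patterns of period $q$ satisfy:*

- *$b+dg$ and $b'+dg'$ are $h$-equivalent for every $d\in\mathfrak D$;*
- *$|\langle\Phi(g)\rangle-\langle\Phi(g')\rangle|\ge\tau$.*

*Take $n$ to be the smallest even integer at least $70pqL^2/\tau$. Then, for some $c>0$ depending only on $p$,*
$$\Big|\Big(\int\Phi(\Delta)\Big)^{1/p}-\Big(\int\Phi(\Delta')\Big)^{1/p}\Big|\ge c\,\eta\Big(\frac{\tau}{qL^2}\Big)^4M^{-1/(2p)}. \tag{4}$$
*Given any assignment of treatments to $N$ consumers, the two laws of their orders satisfy*
$$\mathrm{TV}\le C_0\big\{N(e^{-L}+\eta^{2h+2})\big\}^{1/2}, \tag{5}$$
*where $C_0\ge1$ is an absolute constant.*

A single cosine suffices for most cases. When $p$ is even and $r\le p$, we use $p$ cosines whose only short frequency relation involves all of them. That relation changes the size of the effect. At each treatment level, however, the baseline cancels one of the cosines, which hides the relation. Appendix B.2 gives the patterns.

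**Remark 1.** Linearity of the mean alone does not give the gain from a third level. Take the binary pair of Case 3 in Appendix B.2, with $p=2$. At level $d$, give each consumer the level-one distribution with probability $d$, and the level-zero distribution otherwise. The barycenter quantiles are linear in $d$. Conditional on these choices, (5) still applies, so the $M^{-1/4}$ lower bound persists up to logarithms.

## 5 Conclusion

Under a common linear effect, the number of treatment levels determines which Wasserstein effect sizes escape the slow rate caused by finite orders. For $p=2$, three levels allow individual distributions to be estimated at the rate $N^{-1/4}$ familiar from other DML nuisances. Up to logarithms, this cannot be relaxed further, and it does not extend to worst-case estimation of the map.

Our logarithmic factors are not sharp, and we do not decide point identification in the slow cases. The lower bounds compare rates and give no useful numerical limit at the sample sizes of Li et al. Applying the upper bounds to their data would require linearity across their three credit groups, which we have not examined. Nonlinear responses with several learned features remain open.

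## Appendix A: Error Bounds for the Estimators

Generate orders by applying the quantile function to independent uniform variables. Quantile functions are nondecreasing, so sorted block number $u$ can be written as
$$Y^u_j(d)=B(U^u_j)+dG(U^u_j).$$
The vectors $U^u$ are independent copies of $(U_1,\dots,U_\ell)$, independent of $(\mathbf X,D,B,G)$.

If $\hat F^0,\hat F^1$ are the empirical distribution functions of two blocks, then $|Y^0-Y^1|_1=\int_0^1|\hat F^0-\hat F^1|$. Jensen's inequality and the binomial variance give
$$\mathbb E\big[|Y^0-Y^1|_1^2\,\big|\,\mathbf X,D,B,G\big]\le\frac1{2\ell}. \tag{A.1}$$
Since $V\le\frac12|Y^0-Y^1|_1$, it follows that $\mathbb E[V^2\mid\mathbf X,D]\le1/(8\ell)$.

### A.1 Proof of Proposition 1

The representation above shows that $\mathbb EV(d)$ is a polynomial of degree at most two, with
$$v=\frac1{2\ell}\sum_j\mathbb E\big(G(U_j^0)-G(U_j^1)\big)^2 . \tag{A.2}$$
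Jensen's inequality, conditional on the uniform variables, gives
$$v\ge v_0:=\frac1\ell\sum_j\operatorname{Var}\Delta(U_j),$$
with equality in $\mathcal P$.

Let $I$ be an independent uniform index in $\{1,\dots,\ell\}$. Then $U_I$ is uniform on $(0,1)$ and $\mathbb P(I=j\mid U_I=t)=\beta_j(t)$. For every $z$,
$$\mathbb E\big(\Delta(U_I)-z_I\big)^2=v_0+|z-\gamma|_2^2 .$$
Conditioning on $U_I$ and applying Jensen's inequality proves the first claim. Taking $z=0$ proves the second. The last follows from (A.2) and $\ell^{-1}\sum_j\operatorname{Var}U_j=1/(6(\ell+1))$. ∎

### A.2 Proof of Theorem 2

If $z_d$ is the true regression of $Z$, the bias of $\mathsf A_d[Z]$ for $\mathbb EZ(d)$ is
$$\mathbb E\big[(\hat z_d-z_d)(1-\pi_d/\hat\pi_d)\big].$$
We bound it by Cauchy–Schwarz and (1). The summands of $\mathsf A_d[Y^0]$ are bounded, and those of $\mathsf A_d[V]$ have second moment at most $C/\ell$. Truncation at zero does not increase the error for $v\ge0$. Therefore
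$$\mathbb E|\hat\gamma-\gamma|_2\le C(N^{-1/2}+\rho_\pi\rho_m),\qquad \mathbb E|\hat v-v|\le CM^{-1/2}(N^{-1/2}+\rho_\pi\rho_v).$$
Thus $\mathcal E=|\hat\gamma-\gamma|_2+|\hat v-v|^{1/2}$ satisfies $\mathbb E\mathcal E\le C\delta$.

By Proposition 1 and $|\sqrt{\hat v}-\sqrt v|\le|\hat v-v|^{1/2}$,
$$|\hat\theta-\theta_2|\le\mathcal E\quad\text{in }\mathcal P,\qquad \|\hat\Delta-\Delta\|_2\le\sqrt{\hat v}+\mathcal E\quad\text{in }\mathcal P^+.$$
Markov's inequality gives the level, power and coverage. For the radius, use $\mathbb E\sqrt{\hat v}\le\sqrt v+C\delta$ and $\ell+1\ge M/2$. ∎

### A.3 Upper Bounds in Theorem 1

For any block length, the IPW estimator
$$\hat\gamma=\frac1N\sum_s\Big(\frac{\mathbf 1\{D_s=1\}}{\pi_1(\mathbf X_s)}-\frac{\mathbf 1\{D_s=0\}}{\pi_0(\mathbf X_s)}\Big)Y_s^0$$
is unbiased for $\gamma$. Its coordinates are averages of bounded independent variables, so Hoeffding's inequality gives $\mathbb E|\hat\gamma-\gamma|_p\le CN^{-1/2}$.

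**The second row.** Take $\ell=M$ and regard $\hat\gamma$ as a step function on $M$ equal intervals. This is the IPW estimator based on empirical quantile functions. If $\hat Q$ is the empirical version of a quantile function $Q$ with values in $[0,1]$, the argument for (A.1) gives
$$\|\mathbb E\hat Q-\mathbb EQ\|_p^p\le\mathbb E\|\hat Q-Q\|_1\le\frac1{2\sqrt M}.$$
Hence $\mathbb E\|\hat\gamma-\Delta\|_p\le C(N^{-1/2}+M^{-1/(2p)})$, which also bounds the error for $\theta_p$. For the cost, clip $\hat\gamma$ to $[-1,1]$ and use
$$\big|\|\hat\gamma\|_p^p-\theta_p^p\big|\le p\|\hat\gamma-\Delta\|_1 .$$

**The first row.** Let $p$ be even and $r\ge p+1$. For a single order $Y_1$, the coefficient of $d^p$ in $\mathbb EY_1(d)^p$ is $\int\Delta^p=\theta_p^p$. The average of $\lambda_p(D)Y_1^p/\pi_D(\mathbf X)$ therefore estimates the cost with error $CN^{-1/2}$. The $p$th root of its positive part has error $CN^{-1/(2p)}$, which settles $M\le p$.

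For $M>p$, form $p+1$ sorted blocks of length $\ell=\lfloor M/(p+1)\rfloor$. For $2\le k\le p$, put
$$T_{k,j}=\prod_{u=1}^k(Y_j^0-Y_j^u).$$
Under treatment $d$, its mean is a polynomial in $d$ of degree at most $k$. The coefficient of $d^k$ is
$$\mathbb E\prod_{u=1}^k\big(\Delta(U_j^0)-\Delta(U_j^u)\big)=\mathbb E\big(\Delta(U_j)-\gamma_j\big)^k,$$
as one sees by conditioning on $U^0$.

For $z\in[-1,1]^\ell$, define
$$\Psi(z)=\mathbb E\big(z_I+\Delta(U_I)-\gamma_I\big)^p,$$
$$S(z)=\frac1{\ell\,\pi_D(\mathbf X)}\sum_{k=2}^p\binom pk\lambda_k(D)\sum_{j=1}^\ell z_j^{p-k}T_{k,j}.$$
The binomial formula gives $\Psi(z)=|z|_p^p+\mathbb ES(z)$. Since $|T_{k,j}|\le|Y_j^0-Y_j^1|$, inequality (A.1) gives $\mathbb ES(z)^2\le C/\ell$. Because $p$ is even, $\Psi(\gamma)=\theta_p^p$, and Minkowski's inequality gives
$$|\Psi(z)^{1/p}-\theta_p|\le|z-\gamma|_p .$$

Compute $\hat\gamma$ on half of the consumers and clip it to $[-1,1]^\ell$. Let $\hat\Psi$ be $|\hat\gamma|_p^p$ plus the average of $S(\hat\gamma)$ over the other half. Then $\mathbb E(\hat\Psi-\Psi(\hat\gamma))^2\le C/(N\ell)$. Consequently,
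$$\mathbb E\big|\max(\hat\Psi,0)^{1/p}-\theta_p\big|\le\mathbb E|\hat\Psi-\Psi(\hat\gamma)|^{1/p}+\mathbb E|\hat\gamma-\gamma|_p\le C\big\{(MN)^{-1/(2p)}+N^{-1/2}\big\}.\qquad∎$$

## Appendix B: Missing Proofs

### B.1 Proof of Proposition 2

**Separation.** Put $\Sigma=\sum_x\omega(x)^p$. For $|x|\le n/(4\sqrt{pL})$, Bernoulli's inequality gives $\omega(x)^p\ge3/4$. Hence
$$\Sigma\ge\frac n{6\sqrt{pL}}\ge\frac{8q}\tau .$$

The sequence $\omega^p$, extended by zero, has total variation $2$. Its sums over any two residue classes modulo $q$ therefore differ by at most $2$, and each is within $2$ of $\Sigma/q$. Set $\kappa=\sigma a(w\Sigma)^{1/p}$. By (3),
$$\Big|\int\Phi(\Delta)-\kappa^p\langle\Phi(g)\rangle\Big|\le\frac{2q}{\Sigma}\kappa^p\le\frac\tau4\kappa^p,$$
and the same holds for $\Delta'$.

Both integrals are at most $\kappa^p$, and they differ by at least $\tau\kappa^p/2$. Their $p$th roots thus differ by at least $\tau\kappa/(2p)$. Since $t_*\le2\sqrt n$ and $pL\le n$, we have $\kappa\ge c\eta n^{-5/2}M^{-1/(2p)}$. The choice of $n$ gives (4).

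**Reduction to Gaussian mixtures.** Fix a level $d$, and write $z=b+dg$ and $z'=b'+dg'$. Label each order "left", "right" or $i$, according to the piece of (2) from which it was drawn. Let $K$ be the vector of the $M$ labels, and put
$$W=\xi+Z_J,\qquad Z_J=\big(a\,\omega(J+i)z(J+i)\big)_{|i|\le n}.$$
The Euclidean norm of $Z_J$ is at most $\eta$.

The orders are the same function of $(K,W)$ in both populations, so it suffices to compare the laws of $(K,W)$. The law of $(J,K)$ is also the same in both, and $\xi$ is independent of $(J,K)$. Removing the conditioning on $\xi$ changes each one-consumer law by at most
$$2(2n+1)e^{-t_*^2/2}\le5e^{-L}$$
in total variation. We remove it until the final step.

**The labels are nearly polynomial in the shift.** Given $J$, the two outer labels have probabilities $p_0\pm Jw$, where $p_0=\frac12-(n+\frac12)w\ge0.35$. Every other label has probability $w$. The conditional mass function of $K$ is therefore
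$$f_J(K)=f_0(K)\prod_{l=1}^M(1+Jw\,s_l),$$
where $s_l$ is $1/p_0$, $-1/p_0$ or $0$ according to the $l$th label.

Under $f_0$, the $s_l$ are independent and centered, with variance $2/p_0\le6$. Their elementary symmetric polynomials are orthogonal, and the one of degree $k$ has second moment at most $(6M)^k$. Let $\tilde f_J$ retain the terms of degree at most $L$ in $J$. Since $6M(Jw)^2\le0.015$, Cauchy–Schwarz gives
$$\sum_K|f_J(K)-\tilde f_J(K)|\le\Big(\sum_{k>L}0.015^k\Big)^{1/2}\le e^{-L}. \tag{B.1}$$
Also, for $|x|\le3n/2$,
$$0\le\omega(x)\le\tilde\omega(x)\le1,\qquad \tilde\omega(x)-\omega(x)\le(15/16)^{16L}\le e^{-L}. \tag{B.2}$$

**Conditional moments nearly agree.** The generating function of $J$ has a zero of order $33L^2+1$ at every $q$th root of unity $\zeta\ne1$. Thus $\mathbb E[J^k\zeta^J]=0$ for $k\le33L^2$. Expanding a periodic sequence in these roots, we obtain
$$\mathbb E[F(J)\chi(J)]=0 \tag{B.3}$$
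whenever $F$ is a polynomial of degree at most $33L^2$ and $\chi$ is $q$-periodic with $\langle\chi\rangle=0$.

For $\mathbf i=(i_1,\dots,i_k)\in\{-n,\dots,n\}^k$, put
$$\Gamma_{\mathbf i}(K)=\mathbb E\Big[\prod_lZ_{J,i_l}-\prod_lZ'_{J,i_l}\,\Big|\,K\Big],\qquad \chi(J)=\prod_lz(J+i_l)-\prod_lz'(J+i_l).$$
Then $|\chi|\le2$ and $|\Gamma_{\mathbf i}|\le2a^k$. Moreover,
$$\mathbb E|\Gamma_{\mathbf i}(K)|=a^k\sum_K\Big|\mathbb E_J\Big[f_J(K)\prod_l\omega(J+i_l)\,\chi(J)\Big]\Big| .$$

If $k\le h$, equivalence gives $\langle\chi\rangle=0$. The product $\tilde f_J(K)\prod_l\tilde\omega(J+i_l)$ is a polynomial in $J$ of degree at most $L+32Lk\le33L^2$, so its contribution vanishes by (B.3). By (B.1) and (B.2), the remainder gives
$$\mathbb E|\Gamma_{\mathbf i}|\le2(k+1)a^ke^{-L}.$$
There are $(2n+1)^k$ indices. Therefore
$$\mathbb E\sum_{\mathbf i}\Gamma_{\mathbf i}^2\le
\begin{cases}4(k+1)\eta^{2k}e^{-L},&k\le h,\\ 4\eta^{2k},&k>h.\end{cases} \tag{B.4}$$

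**From moments to total variation.** Given $K$, the density of $W$ relative to the standard Gaussian measure $\varphi$ is
$$R(y)=\mathbb E\big[\exp(y\cdot Z_J-\|Z_J\|^2/2)\mid K\big].$$
Define $R'$ in the same way. Jensen's inequality gives $R(y)\ge\exp(y\cdot\mathbb E[Z_J\mid K]-1/2)$, so $\int R^{-2}d\varphi\le e^3$. By Cauchy–Schwarz,
$$\int(\sqrt R-\sqrt{R'})^2d\varphi\le\int\frac{(R-R')^2}{R}\,d\varphi\le e^{3/2}\|R-R'\|_{L^4(\varphi)}^2 .$$

We use Gaussian hypercontractivity (Nelson, 1973): if $F_k$ is the degree-$k$ Hermite component of $F$, then $\|F\|_4^2\le\sum_k3^k\|F_k\|_2^2$ in every dimension. For $F=R-R'$, the generating function of the Hermite polynomials gives $F_0=0$ and $\|F_k\|_2^2=\sum_{\mathbf i}\Gamma_{\mathbf i}^2/k!$.

Average over $K$ and apply (B.4). The squared Hellinger distance between the two laws of $(K,W)$ is at most an absolute constant times $e^{-L}+\eta^{2h+2}$, at every level $d$.

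Squared Hellinger distance is subadditive over independent consumers, and its square root bounds total variation. Restoring the conditioning on $\xi$ adds at most $10Ne^{-L}$. This is absorbed in (5) when $Ne^{-L}\le1$, and otherwise (5) is trivial. ∎

### B.2 Proof of Theorem 3 and the Lower Bounds in Theorem 1

Set $L=\lceil p+\log(200C_0^2N)\rceil$, so that $L\le C\log N$. The right side of (5) is at most $1/10$ for either of the choices
$$(h,\eta)=(L,\tfrac12)\qquad\text{or, for even }p,\qquad (h,\eta)=\big(p-1,(200C_0^2N)^{-1/(2p)}\big).$$
In each case below, $q$ and $1/\tau$ are bounded by a constant times a power of $L$. Thus (4) gives a separation of at least $c(\log N)^{-A}\eta M^{-1/(2p)}$.

Let $u_\vartheta(x)=\cos(2\pi x/q+\vartheta)$. Expand a product of $k<q$ translates of $u_\vartheta$ into exponentials. A term survives averaging only if its net frequency is a multiple of $q$. That frequency has absolute value at most $k$, so it is zero, and the term does not depend on $\vartheta$. Hence, for fixed real $y_0,y_1$, all the sequences $y_0+y_1u_\vartheta$ are $(q-1)$-equivalent.

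**Case 1: even $p$, any $r$.** Take $q=p$, $b=b'=0$, $g=u_{\pi/p}$ and $g'=u_0$. These patterns are $(p-1)$-equivalent at every level. We have
$$\langle u_\vartheta^p\rangle=2^{-p}\Big\{\binom p{p/2}+2\cos(p\vartheta)\Big\},$$
so $\tau=2^{2-p}$. The second choice of $(h,\eta)$ separates the values of $\theta_p$ by $c(\log N)^{-A}(MN)^{-1/(2p)}$. When $p=2$, we have $g=0$, as required in Theorem 3.2.

**Case 2: $p$ not an even integer, any $r$.** Take $q=4L$, $b=b'=0$, $g=u_0$ and $g'=u_{\pi/q}$. These patterns are $L$-equivalent at every level. Cauchy's beta integral gives the absolutely convergent expansion
$$|\cos t|^p=\sum_{k\in\mathbb Z}c_ke^{2\mathrm ikt},\qquad c_k=\frac{\Gamma(p+1)}{2^p\,\Gamma(1+p/2+k)\,\Gamma(1+p/2-k)} .$$
For even $k>p/2$, the reflection formula yields
$$c_k=-\frac{\Gamma(p+1)\sin(\pi p/2)}{2^p\pi}\,\frac{\Gamma(k-p/2)}{\Gamma(k+1+p/2)} .$$
These coefficients have one sign and magnitude of order $k^{-p-1}$. Averaging over a period retains the indices divisible by $2L$. Therefore
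$$\big|\langle|g|^p\rangle-\langle|g'|^p\rangle\big|=4\sum_{j\ge1,\ j\text{ odd}}|c_{2Lj}|\ge cL^{-p-1}.$$
The first choice of $(h,\eta)$ gives separation $c(\log N)^{-A}M^{-1/(2p)}$.

**Case 3: even $p\ge r$.** Put
$$q=(L+1)^{p-1},\qquad k_j=(L+1)^{j-1}\ \ (j<p),\qquad k_p=-\sum_{j<p}k_j .$$
Suppose that $\nu\in\mathbb Z^p$ satisfies $\sum_j|\nu_j|\le L$ and $\sum_j\nu_jk_j\equiv0\pmod q$. Then
$$\sum_{j<p}(\nu_j-\nu_p)(L+1)^{j-1}\equiv0\pmod{(L+1)^{p-1}},\qquad |\nu_j-\nu_p|\le L .$$
Successive reduction modulo $L+1$ gives
$$\nu_1=\dots=\nu_p. \tag{B.5}$$

Let $\tilde d_1,\dots,\tilde d_p$ list all treatment levels, with repetitions if necessary. Put $\psi_j(x)=\cos(2\pi k_jx/q)$ and
$$g=\frac1{2p}\sum_j\psi_j,\qquad b=-\frac1{2p}\sum_j\tilde d_j\psi_j .$$
Define $(b',g')$ by replacing $\psi_1$ with $-\psi_1$.

Expand a product of at most $L$ translates of
$$b+dg=\frac1{2p}\sum_j(d-\tilde d_j)\psi_j$$
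into exponentials. For each term, let $\nu_j$ be the number of factors with frequency $+k_j$ minus the number with frequency $-k_j$, among the factors that come from $\psi_j$. Passing to the primed pattern multiplies the term by $(-1)^{\nu_1}$.

A term that survives averaging satisfies (B.5). At a treatment level $d=\tilde d_j$, the component $\psi_j$ is absent, so $\nu_j=0$ and hence $\nu=0$. Every surviving term is therefore unchanged. The patterns are $L$-equivalent at every level.

In $\langle g^p\rangle$, however, the vectors $\nu=\pm(1,\dots,1)$ survive as well as $\nu=0$. Together they contribute $2\,p!/(4p)^p$, and this contribution changes sign for $g'$. Thus $\tau=4\,p!/(4p)^p$. The first choice of $(h,\eta)$ gives separation $c(\log N)^{-A}M^{-1/(2p)}$. When $p=2$, we have $\psi_1=\psi_2$ and $g'=0$. Exchanging the two populations gives the pair required in Theorem 3.1.

**Case 4: the sign of the effect.** Take $q=2L$, $b=b'=0$, and
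$$g=\tfrac12\{\cos(\pi/q)+u_{\pi/q}\},\qquad g'=\tfrac12\{\cos(\pi/q)+u_0\}.$$
The patterns are $L$-equivalent at every $d\in[0,1]$. Since $q$ is even, $g\ge0$, whereas
$$g'(q/2)=-\sin^2\big(\pi/(2q)\big)\le-q^{-2}.$$
Apply Proposition 2 with $\Phi(y)=\max(-y,0)^p$, $\tau=q^{-2p-1}$ and the first choice of $(h,\eta)$. It gives $\Delta\ge0$ and $\|\Delta'_-\|_p\ge c(\log N)^{-A}M^{-1/(2p)}$, with constants depending only on $p$.

**The parametric term.** Let $\mathcal Y(d)$ be the point mass at $B+d\Delta$, where $\Delta$ is a constant with $|\Delta|\le1/4$. Let the scalar $B$ have a fixed density, supported in $[1/4,3/4]$, whose square root is Lipschitz on $\mathbb R$. For every $M$, the one-consumer squared Hellinger distance between effects $\Delta$ and $\Delta'$ is at most $C(\Delta-\Delta')^2$.

For small $c$, the effects $0$ and $-cN^{-1/2}$ therefore give $N$-consumer laws within total variation distance $1/10$. This supplies the term $N^{-1/2}$ for the distance and for each part of Theorem 3. The effects $1/8$ and $1/8+cN^{-1/2}$ supply it for the cost.

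**Completion.** For each part of Theorem 3, choose the parametric pair or the corresponding pattern pair, whichever has the larger separation.

For Theorem 1, consider two laws within total variation distance $1/10$ whose targets differ by $s$. Every estimator has expected absolute error at least $0.45s$ under one of them. Case 1 and the parametric pairs prove the first row. Cases 2 and 3 and the parametric pairs prove the second row. For the cost in that row, use $|\theta_p^p-(\theta_p')^p|\ge|\theta_p-\theta_p'|^p$. ∎
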